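\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,etoolbox}
\AtEndEnvironment{proof}{\qed}

\newcommand{\SAT}{\mbox{$(2,2)$-E3-SAT}}
\newcommand{\Size}[1]{\operatorname{size}(#1)}
\newcommand{\Capa}[1]{\operatorname{cap}(#1)}
\newcommand{\Vac}[1]{\operatorname{vac}(#1)}

\begin{document}

\title{Hospitals/Residents with Inseparable Couples:
  A Short NP-Hardness Proof for Coalition Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Answering a question of Rodr\'{i}guez and Manlove, Hu and Plaxton
recently proved that it is NP-hard to decide whether an instance of
\emph{Hospitals/Residents with Sizes} has a coalition-stable
assignment. Their result holds when all sizes and capacities are at
most two, each resident lists at most three hospitals, and each
hospital lists at most four residents. We give a much shorter proof
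under the same restrictions. Our reduction starts from the same
variant of 3-SAT, uses two hospitals per variable and three per
clause, and has no nested gadgets. We also recover their extensions
to complete preference lists and to unitwise-coalition stability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the hospitals/residents problem of Gale and Shapley~\cite{GS},
residents and hospitals rank one another, each hospital has a
capacity, and we seek an assignment from which no resident and
hospital would jointly deviate. McDermid and Manlove~\cite{MM} study
the generalization \emph{Hospitals/Residents with Sizes} (HRS), in
which a resident may occupy several places at one hospital. The case
of sizes one and two is called \emph{Hospitals/Residents with
Inseparable Couples} (HRIC).

Once residents have sizes, stability can be defined in several ways.
Rodr\'{i}guez and Manlove~\cite{RM} compare four definitions in the
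broader setting of course allocation. Deciding whether a stable
assignment exists is NP-hard for pair stability~\cite{MM} and for
first-coalition stability~\cite{RM,BKLN}, whereas a pair-size-stable
assignment can always be found in polynomial time~\cite{RM,BKLN}. Our
subject is the fourth definition, coalition stability. Here a hospital
may exchange some of its residents for a set of newcomers, provided
that it ranks every newcomer above every resident it dismisses and
that its occupancy does not fall. Rodr\'{i}guez and Manlove leave this
case open. Hu and Plaxton~\cite{HP} prove it NP-hard, even for HRIC
with capacities at most two and with resident (resp., hospital) lists
of length at most three (resp., four).

Hu and Plaxton follow the plan of~\cite{MM} and reduce from \SAT,
which we define in Section~\ref{sec:prelim}. Their variable gadget is
built around a bistable gadget. Their clause gadget contains three
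literal gadgets, each built around an unstable gadget, that is, an
instance with no coalition-stable assignment. A calculus of
restrictions and boundary coalitions carries information between these
layers. We know of no other proof of their theorem.

We prove the same theorem with two small gadgets, each analyzed
directly in the final instance. There are two new ideas. First, no
bistable gadget is needed. If a capacity-two hospital ranks a couple
between two singles, then the singles cannot evict the couple and the
couple cannot evict the singles, so this one hospital already stores a
truth value. Second, no literal gadget is needed. We let the three
literal occurrences of a clause be residents of a single unstable
instance, chosen so that the departure of any one of them cures the
instability. For a formula with $3n$ variables and $4n$ clauses, the
numbers of residents and hospitals compare as follows. (A resident
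representing a literal occurrence belongs to two gadgets.)
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
 & variable gadget & clause gadget & whole instance\\
\midrule
Hu and Plaxton & $9$, $5$ & $21$, $16$ & $99n$, $79n$\\
this paper     & $5$, $2$ & $5$, $3$   & $23n$, $18n$\\
\bottomrule
\end{tabular}
\end{center}

Several ingredients come from earlier work. As in~\cite{MM,HP}, each
literal occurrence is a resident whose first choice lies in a variable
gadget, and each clause has a capacity-two hospital that absorbs its
false literals. Our clause gadget is the unstable gadget of~\cite{HP}
with one more resident and one more place. A couple ranked between two
singles appears in~\cite[Figure~3]{RM}, where it separates two notions
of stability. Encoding a variable by a size-two item with two possible
locations is familiar from the hardness of graph
balancing~\cite{EKS}. The only result that we use without proof is the
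NP-completeness of \SAT.

Sections~\ref{sec:prelim} through~\ref{sec:transform} contain the main
proof. Sections~\ref{sec:complete} and~\ref{sec:unitwise} treat the
two extensions given in~\cite{HP}.

\section{Preliminaries}
\label{sec:prelim}

In an HRS instance, each resident $r$ has a positive integer size
$\Size{r}$, each hospital $h$ has a positive integer capacity
$\Capa{h}$, and each agent has a strictly ordered list of some agents
of the other side. A resident lists a hospital if and only if the
hospital lists the resident. The size of a set of residents is the sum
of their sizes. An \emph{assignment} places each resident at no more
than one hospital on its list, so that the residents held by any
hospital $h$ have total size at most $\Capa{h}$.

Fix an assignment. We write $\Vac{h}$ for the unused capacity of $h$,
and say that $h$ has a \emph{vacancy} if $\Vac{h}>0$. A resident
\emph{wants} a hospital $h$ on its list if it is unassigned or prefers
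$h$ to its current hospital. A nonempty set $R$ of residents, all of
whom want $h$, forms a \emph{blocking coalition} with $h$ if there is
a set $R'$ of residents held by $h$ such that
\begin{equation}
\label{eq:size}
  \Size{R}-\Vac{h}\le\Size{R'}\le\Size{R}
\end{equation}
and $h$ ranks every member of $R$ above every member of $R'$. An
assignment without a blocking coalition is \emph{coalition-stable}, or
\emph{stable} for short.

From now on, all sizes and capacities are 1 or 2. A resident of size 1
(resp., 2) is a \emph{single} (resp., \emph{couple}).

\begin{lemma}
\label{lem:local}
An assignment is stable if and only if no hospital $h$ satisfies any
of the following conditions.
\begin{description}
\item[(B1)] A single $r$ wants $h$, and $h$ has a vacancy or holds a
  single ranked below $r$.
\item[(B2)] A couple wants $h$ and is ranked above every resident held
  by $h$, and $\Capa{h}=2$.
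\item[(B3)] Hospital $h$ holds a couple, and two singles ranked above
  that couple want $h$.
\end{description}
\end{lemma}
\begin{proof}
In each condition, the residents said to want $h$ form a blocking
coalition with $h$. For (B1), let $R'$ be empty or consist of the
lower-ranked single. For (B2) and (B3), let $R'$ consist of everyone
held by $h$.

Conversely, let $R$ and $h$ form a blocking coalition with witness
$R'$. By~\eqref{eq:size}, $\Size{R}\le\Size{R'}+\Vac{h}\le\Capa{h}\le2$.
If $R$ contains a couple, then equality holds throughout, so $R'$
contains everyone held by $h$ and (B2) holds. Now let $R$ consist of
singles. If $h$ has a vacancy, then (B1) holds. Otherwise
$\Size{R'}=\Size{R}$, and either $R'$ consists of singles and (B1)
holds, or $R'$ is one couple and (B3) holds.
\end{proof}

We call a hospital \emph{blocked} if it satisfies (B1), (B2), or (B3).
Note that a hospital holding the only couple on its list can be
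blocked only through (B3).

An instance of \SAT\ is a CNF formula with exactly three literals per
clause, in which every variable has exactly two positive and two
negative occurrences. Deciding whether such a formula is satisfiable
is NP-complete~\cite[Theorem~1]{BKS}.

\section{Building Blocks}
\label{sec:blocks}

Fix a \SAT\ formula $\phi$. We build an instance $I$ that has one
single for each literal occurrence in $\phi$, called an
\emph{occurrence resident}, together with one gadget for each variable
and one for each clause. An occurrence resident belongs to the gadget
of its variable and to the gadget of its clause; no other agent is
shared. Its first choice, called its \emph{home}, lies in the variable
gadget, and the rest of its list lies in the clause gadget. Lists are
written from best to worst, and the lemmas of this section concern
assignments of the whole instance $I$.

\subsection{Variable Gadget}
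\label{sec:variable}

For a variable $x$, let $b_1,b_2$ be the residents for the two
occurrences of the literal $x$, and let $b_3,b_4$ be those for the
literal $\bar x$. We add a couple $a$ and hospitals $\beta_x$ and
$\beta_{\bar x}$. The dots stand for hospitals in clause gadgets.
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}l@{\qquad}c@{\quad}c@{\quad}l}
\toprule
resident & size & list & hospital & capacity & list\\
\midrule
$a$       & 2 & $\beta_x\ \ \beta_{\bar x}$
  & $\beta_x$        & 2 & $b_1\ \ a\ \ b_2$\\
$b_1,b_2$ & 1 & $\beta_x\ \ \cdots$
  & $\beta_{\bar x}$ & 2 & $a\ \ b_3\ \ b_4$\\
$b_3,b_4$ & 1 & $\beta_{\bar x}\ \ \cdots$ & & & \\
\bottomrule
\end{tabular}
\end{center}
The \emph{true assignment} of the gadget sends $b_1$ and $b_2$ home
and $a$ to $\beta_{\bar x}$. The \emph{false assignment} sends $b_3$
and $b_4$ home and $a$ to $\beta_x$.

\begin{lemma}
\label{lem:variable}
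If an assignment contains the true or the false assignment of the
gadget, then neither $\beta_x$ nor $\beta_{\bar x}$ is blocked.
\end{lemma}
\begin{proof}
Neither hospital ranks two singles above $a$, so the one that holds
$a$ is not blocked. In the true assignment, $\beta_x$ is wanted only
by $a$, and it holds $b_1$, who is ranked above $a$. In the false
assignment, nobody wants $\beta_{\bar x}$.
\end{proof}

\subsection{Clause Gadget}
\label{sec:clause}

For a clause, let $t_1,t_2,t_3$ be its occurrence residents, in any
order. We add a single $s$, a couple $c$, and hospitals $\gamma$,
$\sigma$, and $\tau$.
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}l@{\qquad}c@{\quad}c@{\quad}l}
\toprule
resident & size & list & hospital & capacity & list\\
\midrule
$t_1$ & 1 & $\mathrm{home}\ \ \gamma$
  & $\gamma$ & 2 & $s\ \ t_1\ \ t_2$\\
$t_2$ & 1 & $\mathrm{home}\ \ \gamma\ \ \sigma$
  & $\sigma$ & 2 & $t_2\ \ s\ \ c\ \ t_3$\\
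$t_3$ & 1 & $\mathrm{home}\ \ \sigma\ \ \tau$
  & $\tau$   & 1 & $t_3\ \ s$\\
$s$   & 1 & $\tau\ \ \sigma\ \ \gamma$ & & & \\
$c$   & 2 & $\sigma$ & & & \\
\bottomrule
\end{tabular}
\end{center}
Let $F$ be a proper subset of $\{t_1,t_2,t_3\}$, to be thought of as
the false occurrences. The \emph{$F$-assignment} of the gadget sends
$c$ to $\sigma$ and the members of $F\cap\{t_1,t_2\}$ to $\gamma$. If
$t_3\in F$, it also sends $t_3$ to $\tau$ and $s$ to $\gamma$;
otherwise it sends $s$ to $\tau$. Hospital $\gamma$ receives $|F|\le2$
singles, so all capacities are respected.

\begin{lemma}
\label{lem:clause-if}
If an assignment contains the $F$-assignment and sends the members of
$\{t_1,t_2,t_3\}\setminus F$ home, then none of $\gamma$, $\sigma$,
and $\tau$ is blocked.
\end{lemma}
\begin{proof}
Each of $s$, $t_1$, and $t_2$ is at $\gamma$ or at a hospital that it
prefers to $\gamma$. Hence nobody wants $\gamma$, and $t_2$ does not
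want $\sigma$. Since $\sigma$ holds $c$ and ranks only $t_2$ and $s$
above $c$, it is not blocked. Finally, $\tau$ is filled by its first
choice if $t_3\in F$, and is wanted by nobody otherwise.
\end{proof}

\begin{lemma}
\label{lem:clause-only-if}
Every stable assignment sends at least one of $t_1,t_2,t_3$ home.
\end{lemma}
\begin{proof}
Suppose that a stable assignment sends none of them home. We obtain a
contradiction to Lemma~\ref{lem:local} for each position of $s$.

Case~1: $s$ is at $\tau$. Then $t_2$ is at $\gamma$, since otherwise
$\gamma$ has a vacancy and $t_2$ wants it. Thus $\sigma$ holds neither
$t_2$ nor $s$, and to avoid (B2) it must hold $c$. Now $t_3$ is
unassigned, so (B1) holds for $t_3$ and $\tau$.

Case~2: $s$ is at $\sigma$. As in Case~1, $t_2$ is at $\gamma$. Since
$s$ wants $\tau$, that hospital has no vacancy, so it holds $t_3$. The
couple $c$ does not fit beside $s$. Thus $\sigma$ has a vacancy, and
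(B1) holds for $t_3$ and $\sigma$.

Case~3: $s$ is at $\gamma$ or unassigned. If $s$ or $t_1$ were
unassigned, then $\gamma$ would have a vacancy or hold $t_2$, giving
(B1). So $s$ and $t_1$ fill $\gamma$, and $s$ wants $\sigma$. If
$\sigma$ holds $c$, then $t_2$ is unassigned, and (B3) holds for
$t_2$, $s$, and $\sigma$. Otherwise $\sigma$ has a vacancy or holds
$t_3$, and (B1) holds for $s$ and $\sigma$.
\end{proof}

\section{NP-Hardness}
\label{sec:nph}

We are ready to prove the theorem of Hu and Plaxton.

\begin{theorem}
\label{thm:main}
Deciding whether an HRS instance has a coalition-stable assignment is
NP-hard, even if all sizes and capacities belong to $\{1,2\}$, every
resident lists at most three hospitals, and every hospital lists at
most four residents.
\end{theorem}

\subsection{Transformation}
\label{sec:transform}

The instance $I$ of Section~\ref{sec:blocks} can be computed from
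$\phi$ in polynomial time, and the two gadget tables show that it
obeys the restrictions of Theorem~\ref{thm:main}. It therefore
suffices to show that $I$ has a stable assignment if and only if
$\phi$ is satisfiable.

\subsubsection{If Direction.}
Take a truth assignment that satisfies $\phi$. In each variable
gadget, use the true or the false assignment according to the value of
the variable. This sends exactly the true occurrences home. In each
clause gadget, use the $F$-assignment, where $F$ is the set of false
occurrences in the clause; here $|F|\le2$ because the clause is
satisfied. No resident is placed twice and no capacity is exceeded, so
we have an assignment of $I$. By Lemmas~\ref{lem:variable}
and~\ref{lem:clause-if} no hospital is blocked, and by
Lemma~\ref{lem:local} the assignment is stable.

\subsubsection{Only If Direction.}
Take a stable assignment of $I$. For each variable $x$, the couple $a$
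of its gadget is assigned, since otherwise (B2) holds at
$\beta_{\bar x}$. Choose the value of $x$ so that the literal whose
hospital holds $a$ is false. Then the home of every false occurrence
is filled by a couple. By Lemma~\ref{lem:clause-only-if}, every clause
has an occurrence that is at home, and this occurrence must be true.
Hence $\phi$ is satisfied, and Theorem~\ref{thm:main} is proved.

\subsection{Complete Preferences}
\label{sec:complete}

Hu and Plaxton pass to complete lists by padding with dummy
residents~\cite[Section~4.4]{HP}. We use their construction and verify
it with Lemma~\ref{lem:local}.

\begin{corollary}
\label{cor:complete}
Deciding whether a coalition-stable assignment exists is NP-hard for
instances with complete lists and with sizes and capacities in
$\{1,2\}$.
\end{corollary}
\begin{proof}
Form $I'$ from $I$ as follows. For each hospital $h$, create
$\Capa{h}$ dummy singles that rank $h$ first, and append them to the
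list of $h$. Then complete every list by appending the missing agents
in any order. Call an assignment of $I'$ \emph{padded} if each
hospital is full and holds only residents from its original list and
an initial segment of its own dummies.

Every stable assignment of $I'$ is padded. Indeed, if $h$ holds a
couple ranked below its dummies, then its two dummies give (B3). If
$h$ has a vacancy, holds a single ranked below its dummies, or holds
its second dummy without its first, then one of its dummies that it
does not hold gives (B1).

Deleting the dummies is a bijection from the padded assignments $\mu'$
of $I'$ to the assignments $\mu$ of $I$. We claim that a hospital $h$
is blocked under $\mu'$ if and only if it is blocked under $\mu$. A
resident outside the original list of $h$ that wants $h$ under $\mu'$
is ranked below everyone held by the full hospital $h$, and so plays
no role in (B1)--(B3). A resident on the original list wants $h$ under
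$\mu'$ exactly when it does so under $\mu$. It is ranked above the
dummies, and $h$ holds a dummy under $\mu'$ exactly when $h$ has a
vacancy under $\mu$. Thus each of (B1)--(B3) has the same truth value
under $\mu$ and $\mu'$, proving the claim. Hence $I'$ has a stable
assignment if and only if $I$ does.
\end{proof}

\section{Unitwise-Coalition Stability}
\label{sec:unitwise}

Unitwise-coalition stability~\cite{HP} keeps
inequality~\eqref{eq:size} but changes how a hospital compares $R$
with $R'$. A resident of size $k$ is viewed as $k$ units of equal
rank. For each $i\le\Size{R'}$, the hospital must rank the $i$th best
unit of $R$ above the $i$th best unit of $R'$. Hu and Plaxton observe
that the two notions of stability agree when sizes and capacities are
at most two. This can be read off from the proof of
Lemma~\ref{lem:local}.

\begin{corollary}
Theorem~\ref{thm:main} and Corollary~\ref{cor:complete} also hold for
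unitwise-coalition stability.
\end{corollary}
\begin{proof}
Every blocking coalition also blocks in the unitwise sense. For the
converse, the second half of the proof of Lemma~\ref{lem:local} uses
only three facts about the ranking. If $R$ is one couple, it is ranked
above all of $R'$. If $R$ and $R'$ are nonempty sets of singles, some
member of $R$ is ranked above some member of $R'$. If $R$ is two
singles and $R'$ is one couple, both singles are ranked above the
couple. The unitwise comparison guarantees all three facts, so a
unitwise blocking coalition yields (B1), (B2), or (B3). The two
notions therefore have the same stable assignments in our instances.
\end{proof}

\section{Concluding Remarks}

We have reproved the theorem of Hu and Plaxton with the same bounds on
sizes, capacities, and list lengths. As in~\cite{HP}, it follows that
finding a coalition-stable assignment, or reporting that there is
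none, is NP-hard for HRIC and hence for HRS and course allocation.
When sizes and capacities are at most two, Lemma~\ref{lem:local} also
gives a polynomial-time test of stability, so the restricted decision
problems treated above are NP-complete.

\end{document}
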